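# The reparameterization trick beyond Gaussian approximations: at most two exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic log-joint density and a mean-field Gaussian approximation, Xu et al. (2019) show that the reparameterization gradient never has a larger marginal variance than the score function gradient. We determine how much of this survives without Gaussianity. For every mean-field location-scale family with finite gradient variances, in every dimension and with any constant baselines, the score function gradient has the smaller variance for at most two location parameters. Two exceptions do occur, even for a log-concave family. The result follows from a new inequality between Fisher information, skewness and kurtosis. The number of exceptions becomes unbounded if either independence or the quadratic assumption is removed. For the scale parameters of symmetric families, the worst-case number of exceptions is of the order of the kurtosis.

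## 1 INTRODUCTION

**Background.** Stochastic gradient variational inference usually relies on either the score function method (Williams, 1992; Ranganath et al., 2014) or the reparameterization (RP) trick (Kingma and Welling, 2014; Rezende et al., 2014). Experience favours the latter. Xu et al. (2019) support this preference with a coordinatewise variance comparison. It assumes that the log-joint density is quadratic, that the variational coordinates are independent, and that they are Gaussian. They leave other variational families for future work.

Upper bounds on the RP variance have since been extended to general location-scale families (Domke, 2019; Kim et al., 2025). A comparison for these families also needs a lower bound on the score function variance that is uniform over the shape of the density. We supply such a bound.

**General Framework.** We keep the quadratic log-joint density and the mean-field structure. Each coordinate has its own base density, which may be skewed or multimodal. The score function estimator may use a separate, optimally tuned constant baseline in each coordinate. A coordinate is an *exception* if this estimator has strictly smaller variance there than the RP estimator.

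**Contribution.** We prove the following.

- At most two location coordinates are exceptions. More generally, for $j\ge3$ the $j$-th smallest ratio of score function variance to RP variance exceeds $(3j-1)/8$.
- The number two is attained, and one ratio can be arbitrarily close to zero. The slope $3/8$ cannot be raised above $0.41$.
- With a common base density and optimal scales, absence of location exceptions is guaranteed exactly when the dimension is at least three.
- Every location coordinate can be an exception if the base is dependent, or if the log-joint density is only assumed to be concave, or a polynomial of degree six.
- For symmetric bases with kurtosis at most $\kappa$, fewer than $\kappa$ scale coordinates are exceptions, and this order is attained.

## 2 STOCHASTIC GRADIENT VARIATIONAL INFERENCE

### 2.1 The variational lower bound

Write $h(\theta)=\log p(y,\theta)$ for the log-joint density of data $y$ and parameters $\theta\in\mathbb R^k$. An approximation $q(\theta;\lambda)$ to the posterior is fitted by maximizing
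$$\mathcal L(\lambda)=\mathbb E_q[h(\theta)]-\mathbb E_q[\log q(\theta;\lambda)].$$
In a location-scale family the gradient of the entropy term is explicit. As in Xu et al. (2019), only the first term is estimated.

### 2.2 Stochastic gradient optimization

Each optimization step averages $S$ independent copies of a random vector $\Delta$ with mean $\nabla_\lambda\mathbb E_q[h(\theta)]$. Averaging divides all variances by $S$, so we take $S=1$. We write $\mathbb V$ for variance.

## 3 FRAMEWORK

### 3.1 Structure of the variational approximation

For a locally absolutely continuous density $f$ on $\mathbb R$, put $\rho=-f'/f$, with $\rho=0$ where $f=0$. Call $f$ *regular* if $z\sim f$ satisfies
$$\mathbb Ez^4<\infty,\qquad \mathbb E[(1+z^4)\rho(z)^2]<\infty .$$
These conditions make the variances of the location gradients below finite.

**Assumption 1.** Under $q$, $\theta_i=\mu_i+\sigma_iz_i$ with $\sigma_i=e^{\phi_i}$. The variables $z_1,\dots,z_k$ are independent, with mean $0$, variance $1$ and regular densities $f_1,\dots,f_k$.

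Let $z$ be such a standardized variable, with skewness $\gamma=\mathbb Ez^3$. We associate three numbers with its density:
$$I=\mathbb E\rho^2,\qquad P=\mathbb Ez^4-\gamma^2-1,\qquad J=\min_{m,c\in\mathbb R}\mathbb V\big[\rho(z)(z^2+2mz-c)\big].$$
Here $I\ge1$ is the Fisher information, and $P>0$ is the gap in the inequality of Pearson (1916). The number $J$ is the least score function variance for a monic quadratic in one variable, whose RP variance is always $4$. The Gaussian has $(I,P,J)=(1,2,6)$.

### 3.2 Comparing gradient estimators

Let $V_i^{\rm score}$ and $V_i^{\rm RP}$ be the marginal variances of the two estimators for $\mu_i$. Define
$$R_i=V_i^{\rm score}/V_i^{\rm RP},$$
with $R_i=\infty$ if $V_i^{\rm RP}=0$, and order these ratios as $R_{(1)}\le\dots\le R_{(k)}$. Thus $\mu_i$ is an exception when $R_i<1$.

The ratios do not depend on the units of the $\theta_i$. The ordinary trace of the covariance matrix does, and a change of units can make any one coordinate dominate it. We therefore weight coordinate $i$ by $1/F_i$, where $F_i=I_i/\sigma_i^2$ is the Fisher information for $\mu_i$.

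### 3.3 Gradient estimators

For arbitrary constant baselines $\beta_i,\beta_i'$, the estimators are
$$\Delta^{\rm RP}_{\mu_i}=\frac{\partial h}{\partial\theta_i},\qquad \Delta^{\rm score}_{\mu_i}=\frac{\rho_i(z_i)}{\sigma_i}\,(h-\beta_i),$$
$$\Delta^{\rm RP}_{\phi_i}=\sigma_iz_i\frac{\partial h}{\partial\theta_i},\qquad \Delta^{\rm score}_{\phi_i}=(z_i\rho_i(z_i)-1)(h-\beta_i').$$
Our lower bounds hold for all baselines. Our counterexamples use zero baselines and a suitable additive constant in $h$, so they also apply to the plain estimator of Xu et al. (2019).

### 3.4 Structure of the log-joint density

**Assumption 2.** For a constant $C$, a vector $G$ and a symmetric matrix $H$,
$$h(\theta)=C+G^\top(\theta-\mu)+\tfrac12(\theta-\mu)^\top H(\theta-\mu).$$

The matrix $H$ need not be diagonal or definite.

### 3.5 Results

All proofs are in Appendix A. The first proposition is the main result.

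**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Put $c_2=3/8$ and $c_j=(3j-1)/8$ for $j\ge3$. For every set $\mathcal S$ of $j\ge2$ coordinates whose RP variances are not all zero,*
$$\sum_{i\in\mathcal S}\frac{V_i^{\rm score}}{F_i}>c_j\sum_{i\in\mathcal S}\frac{V_i^{\rm RP}}{F_i}.\tag{1}$$
*Consequently $R_{(j)}>c_j$. In particular, since $c_3=1$, at most two location coordinates are exceptions.*

It rests on the following inequalities in one variable.

**Proposition 2.** *Every standardized regular density satisfies*
$$J+2IP>4\qquad\text{and}\qquad IP>3/2 .$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $k\ge3$.*

(i) *The Fisher-weighted trace $\sum_iV_i/F_i$ is no larger for RP than for the score function method.*

(ii) *If the bases are identical and $\nabla_\phi\mathcal L=0$, then $V_i^{\rm RP}<V_i^{\rm score}$ for every $i$.*

*Both statements fail for $k=1$ and $k=2$.*

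The next proposition shows the limits of Proposition 1.

**Proposition 3.** *Fix $k$ and $\varepsilon>0$.*

(i) *Under Assumptions 1 and 2, each of the following occurs for some Gaussian posterior and some smooth, symmetric, log-concave base: $R_{(1)}<\varepsilon$; $R_{(2)}<0.92$, if $k\ge2$; and $R_{(j)}<0.41j+0.29$, for any given $j\le k$.*

(ii) *Without independence, $R_i<\varepsilon$ can hold for all $i$, with a Gaussian posterior and a spherically symmetric log-concave base.*

(iii) *Under Assumption 1 alone, $R_i<\varepsilon$ can hold for all $i$, with a log-concave posterior and log-concave bases. With other bases, it can also hold when $h$ is a polynomial of degree six.*

For the scale parameters there is no distribution-free bound.

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold, and that the bases are symmetric with $\mathbb Ez_i^4\le\kappa$. Then fewer than $\kappa$ scale coordinates are exceptions. Conversely, there is an absolute constant $c_*>0$ such that, for all large $\kappa$ and all $k\le c_*\kappa$, all $k$ scale coordinates can be exceptions.*

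### 3.6 Observations on results

Only one location coordinate can favour the score function method by a large factor. In a second coordinate its advantage is less than $8/3$, and in every other coordinate it has none.

Exceptions require a well-placed baseline. The proof of Proposition 1 also gives
$$\sigma_i^2\big(V_i^{\rm score}-V_i^{\rm RP}\big)\ge(\mathbb Eh-\beta_i)\,(\mathbb Eh-\beta_i+2\sigma_i^2H_{ii}).\tag{2}$$
Hence $\beta_i=\mathbb Eh$ never produces an exception. The variance-minimizing baseline $\mathbb E[\rho_i^2h]/I_i$ can.

Proposition 1 does not extend to baselines that depend on the other sampled coordinates. When $h$ is additive, such baselines reduce every coordinate to the case $k=1$, where the ordering can be reversed.

### 3.7 Insights on the reparameterization trick

For a Gaussian base, multiplication by $\rho(z)=z$ raises the degree of $h$, while differentiation lowers it. Xu et al. (2019) explain the advantage of RP in this way. For a nearly uniform base, however, $\rho$ is negligible except near the two edges. A quadratic can vanish at both edges, and then $J$ is close to zero.

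Sharp edges also make $I$ large, which amplifies the noise from the other coordinates. Each further coordinate of equal curvature adds at least $IP$ to the score function variance and nothing to the RP variance. One such coordinate does not always make up the deficit $4-J$. Proposition 2 says that two always do.

### 3.8 Related work

The closest result is that of Xu et al. (2019), which was preceded by a univariate Gaussian calculation in Rezende et al. (2014). Xu et al. argue through a Rao-Blackwellized estimator that deletes the terms of $h$ not involving $\theta_i$. We use an orthogonal decomposition instead, because deletion can increase variance. For a Gaussian base and $h=3-z^2$, it raises the variance from $6$ to $15$.

Gal (2016) reverses the ordering with an oscillating $h$ and a Gaussian base. Cui et al. (2020, 2022) give sufficient conditions for a pathwise derivative estimator to beat a likelihood ratio estimator, and show that the ordering can fail. The possibility of a reversal is therefore known. Our result bounds the number of simultaneous reversals with no condition on the shape of the bases, and we know of no earlier bound of this kind.

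Domke (2019) and Kim et al. (2025) bound the RP variance for non-Gaussian location-scale families, but do not bound the score function variance from below. Parmas and Sugiyama (2019) note that the score of a nearly uniform density concentrates at its edges, and that the other coordinates act as noise.

Lower bounds on Fisher information from polynomial test functions appear in Stein and Nossek (2015) and Brazitikos et al. (2026). A cubic test function requires a sixth moment, which our assumptions do not control. We pass to an extremal density and compute that moment from hypervirial identities (Hirschfelder, 1960). Combining these identities with positivity is the idea of the quantum mechanical bootstrap (Han et al., 2020). We also use the classical ground-state substitution for Hardy inequalities, and a Stein kernel (Stein, 1986).

## 4 EXAMPLES

Take $h(\theta)=C-\|\theta\|^2/2$ with $\mu=0$ and $\sigma_i=1$, which maximize $\mathcal L$. Let every base be the standardized version of the density proportional to $e^{-|x|^n}$. With zero baselines and the best $C$, Appendix A.5 gives
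$$R_i=\frac{J+(k-1)IP}{4},\tag{3}$$
where
$$I=\frac{n^2\,\Gamma(2-\frac1n)\Gamma(\frac3n)}{\Gamma(\frac1n)^2},\qquad P=\frac{\Gamma(\frac5n)\Gamma(\frac1n)}{\Gamma(\frac3n)^2}-1,\qquad J=3(n+3)-\frac{(n+1)^2}{I}.\tag{4}$$

**Table 1.** Values of (3) and (4). Bold ratios favour the score function method.

| $n$ | $I$ | $P$ | $J$ | $R_i$, $k=1$ | $R_i$, $k=2$ | $R_i$, $k=3$ |
|---|---|---|---|---|---|---|
| 1 (Laplace) | 2 | 5 | 10 | 2.5 | 5 | 7.5 |
| 2 (Gaussian) | 1 | 2 | 6 | 1.5 | 2 | 2.5 |
| 4 | 1.371 | 1.188 | 2.763 | **0.691** | 1.098 | 1.505 |
| 6 | 1.937 | 1 | 1.706 | **0.426** | **0.911** | 1.395 |

The last row has two exceptions at the variational optimum of a bivariate standard normal posterior. Adding a third coordinate removes both.

## 5 CONCLUSION AND FUTURE RESEARCH

For location parameters and quadratic log-joint densities, dropping Gaussianity costs at most two coordinates, and this number is exact. Independence and the restriction on $h$ cannot be dropped as well.

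We have not determined the exact infimum of $R_{(j)}$ for $j\ge2$. It is also open whether the number of exceptions is bounded for cubic or quartic $h$, and whether the bound of two holds for the number of negative eigenvalues of the difference of the two covariance matrices.

## A PROOFS

For a regular density $f$ and a locally Lipschitz $g$ with $|g|+|g'|=O(1+x^4)$,
$$\mathbb E[\rho g]=\mathbb E[g'].\tag{A1}$$
Indeed, $gf$ and $(gf)'$ are integrable, so $\int(gf)'=0$. In particular $\mathbb E\rho=0$ and $\mathbb E[x\rho]=1$. All decimals in Sections A.2–A.4 are exact.

### A.1 Proposition 1 and Corollary 1, given Proposition 2

Put $\chi_l=z_l^2-\gamma_lz_l-1$. This polynomial is orthogonal to $1$ and $z_l$, and $\mathbb E\chi_l^2=P_l$. Expand
$$h=\mathbb Eh+\sum_l(a_l\chi_l+g_lz_l)+\sum_{l<n}A_{ln}z_lz_n,$$
where $a_l=\sigma_l^2H_{ll}/2$ and $A_{nl}=A_{ln}$. With $B_i=\sum_{l\ne i}A_{il}^2$,
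$$\sigma_i^2V_i^{\rm RP}=4a_i^2+B_i.\tag{A2}$$

Let $Q_i(z_i)=\mathbb Eh-\beta_i+a_i\chi_i+g_iz_i$. The functions $1,z_l,\chi_l,z_lz_n$ with indices other than $i$ are mutually orthogonal and are independent of $z_i$. Hence
$$\sigma_i^2V_i^{\rm score}=\mathbb V[\rho_iQ_i]+\sum_{l\ne i}\mathbb E[\rho_i^2(g_l+A_{il}z_i)^2]+I_i\sum_{l\ne i}a_l^2P_l+I_i\sum_{\substack{l<n\\ l,n\ne i}}A_{ln}^2 .$$
The first term is at least $a_i^2J_i$. The second is at least $B_i$, since $\mathbb E[\rho_i(g_l+A_{il}z_i)]=A_{il}$. Thus
$$\sigma_i^2V_i^{\rm score}\ge a_i^2J_i+B_i+I_i\sum_{l\ne i}a_l^2P_l+I_i\sum_{\substack{l<n\\ l,n\ne i}}A_{ln}^2.\tag{A3}$$
The first term is also at least $(\mathbb E[\rho_iQ_iz_i])^2=(\mathbb Eh-\beta_i+2a_i)^2$, which gives (2).

Divide (A2) and (A3) by $I_i$, sum over $i\in\mathcal S$, and compare coefficients.

For $i\in\mathcal S$, the coefficient of $a_i^2$ is $4/I_i$ in the RP sum and $(J_i+(j-1)I_iP_i)/I_i$ in the score sum. By Proposition 2, $J_i+(j-1)I_iP_i$ exceeds $3/2$ if $j=2$, and exceeds $4+\frac32(j-3)$ if $j\ge3$. In both cases it exceeds $4c_j$. For $i\notin\mathcal S$, the term $a_i^2$ is absent from the RP sum.

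The coefficient of $A_{ln}^2$ in the RP sum is $\eta=\sum_{i\in\mathcal S\cap\{l,n\}}1/I_i\le2$. In the score sum it is at least $\eta+j-2\ge j\eta/2$, and $j/2>c_j$.

This proves (1). Applying (1) to the $j$ coordinates with the smallest ratios gives $R_{(j)}>c_j$, the case $R_{(j)}=\infty$ being trivial.

Corollary 1(i) is the case $j=k$. In (ii), $\partial\mathcal L/\partial\phi_i=2a_i+1=0$, so (A3) gives
$$\sigma_i^2V_i^{\rm score}\ge\tfrac14(J+2IP)+B_i>1+B_i=\sigma_i^2V_i^{\rm RP}.$$
The row $n=6$ of Table 1 refutes both statements for $k\le2$. ∎

### A.2 Fisher information and the variance of a square

**Lemma A1.** *Let $X$ have a regular density with Fisher information $I$ and $\mathbb EX^2=1$. Its mean is arbitrary. Put $W=\mathbb V[X^2]$. Then:*

(i) *$\tau I+5W/\tau\ge6.4$ for every $\tau\in(0,1]$;*

(ii) *if $IW\le2$, then $W>5/7$;*

(iii) *$IW>3/2$.*

*Proof.* We prove the statements on the larger class of real $\psi\in H^1(\mathbb R)$ with $\int\psi^2=\int x^2\psi^2=1$ and $\int x^4\psi^2<\infty$. Here $f=\psi^2$, $I=4\int\psi'^2$, and $W=\mathbb Et^2$ with $t=x^2-1$. Identity (A1) takes the form $\int(-2\psi')g\psi=\mathbb Eg'$, and $g=x$ gives $I\ge1$.

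*Step 1: minimizers.* A sequence with bounded $I$ and $W$ has a subsequence converging weakly in $H^1$ and locally uniformly. The bound on fourth moments preserves both constraints in the limit, and $I$ and $W$ are lower semicontinuous. Hence $I+BW$ has a minimizer for each $B>0$.

The constraint gradients $\psi$ and $x^2\psi$ are linearly independent. The Lagrange multiplier rule therefore gives constants $\alpha,\nu$ with
$$-4\psi''=\Phi\psi,\qquad\Phi=\alpha+\nu t-Bt^2.\tag{A4}$$
A square-integrable eigenfunction of a Schrödinger operator whose potential is a polynomial tending to $+\infty$ is a Schwartz function (see Berezin and Shubin, 1991, Chapter 2). This justifies the integrations by parts below.

*Step 2: a consequence of (A4).* Equation (A4) gives $\mathbb E\Phi=I$ and $2f'''+2\Phi f'+\Phi'f=0$. So every polynomial $g$ satisfies
$$\mathbb E[2g'''+2g'\Phi+g\Phi']=0.$$
Taking $g=x$ gives $\nu=2BW-I$. Taking $g=x^3$ and writing $M=\mathbb Et^3$ gives
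$$12+6(I+\nu W-BM)+2\nu(1+W)-4B(M+2W)=0.$$

The polynomial $x^3-(1+W)x$ is orthogonal to $x$ and has second moment $N=M+W-W^2$. Eliminating $\nu$ and $M$, we obtain
$$10BN=12+4I-8IW+6BW(1+W).\tag{A5}$$
The derivative of this polynomial has mean $2-W$. Bessel's inequality for $-2\psi'$, against $x\psi$ and $(x^3-(1+W)x)\psi$, yields
$$(I-1)N\ge(2-W)^2.\tag{A6}$$

*Step 3: proof of (i).* Take a minimizer for $B=5/\tau^2$, and put $s=\tau I$ and $u=W/\tau$. Suppose that $s+5u<6.4$.

We first show that $u\ge1/16$. The function $g=2xt/(1+x^2)$ satisfies $|g|\le|t|$ and $g'=2+4t/(1+x^2)^2\ge2-4|t|$. Hence $\sqrt{IW}\ge\mathbb Eg'\ge2-4\sqrt W$. If $u<1/16$, then $W<1/16$ and $su=IW>1$. This is impossible because $s<6.4$.

By (A5) and (A6),
$$(s-\tau)\{30u+4s+\tau(30u^2-8su+12)\}\ge50(2-\tau u)^2.\tag{A7}$$
On $0\le s\le6.4-5u$, the derivative in $s$ of the left side is at least $30u-8s(2u-1)$. This is positive for $u\le1/2$. It is also positive for $u>1/2$, since $8(6.4-5u)(2u-1)\le12.168<15$. Thus (A7) remains true at $s=6.4-5u$.

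At that value, the right side minus the left side equals
$$(1-\tau)^2D_0+\tau(1-\tau)D_1+\tau^2D_2,$$
where
$$\begin{aligned}
D_0&=50u^2+64u+36.16,\\
D_1&=u(350u^2-604u+325.68)+21.12,\\
D_2&=350u^3-534u^2+210.48u-3.04\\
&=(u-0.75)^2(350u-9)+0.105u+2.0225 .
\end{aligned}$$
The quadratic in $D_1$ has negative discriminant, and $u\ge1/16>9/350$. So all three are positive, which contradicts (A7).

*Step 4: proof of (ii).* If $W\le5/7$, take $\tau=7W/5$ in (i). This gives $IW\ge99/49>2$.

*Step 5: proof of (iii).* Suppose that $\inf IW\le3/2$. By (ii) and $I\ge1$, both $I$ and $W$ are bounded along a minimizing sequence. So there is a minimizer, with value $K=IW\in[W,3/2]$. It satisfies (A4) with $B=I/W$. Now (A5) and (A6) give
$$(2-W)^2\le(K-W)(1-0.2W)+1.2W(1-W/K)\le(1.5-W)(1+0.6W),$$
because the middle expression increases with $K$. Thus $1.6W^2-3.9W+2.5\le0$. This is impossible, since the discriminant is negative. ∎

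### A.3 A Hardy inequality with remainder

**Lemma A2.** *Let $w(x)=(x^2-1)^2+1/6$. Every $X$ with a regular density satisfies*
$$\mathbb E[w\rho^2]\ge4\,\mathbb EX^2+\tfrac83(\mathbb EX)^2.$$

*Proof.* Put $t=x^2-1$. For $|x|\le1$, put $\omega=x^2/(2-x^2)\in[0,1]$ and $\zeta=3-\frac79\omega^2$. Define
$$v(x)=\begin{cases}x^3/\zeta,&|x|\le1,\\[2pt] (9+27t+52t^2)/(20x),&|x|\ge1.\end{cases}$$
Both formulas give $v(1)=9/20$. Thus $v$ is odd and locally Lipschitz, with cubic growth. We claim that
$$v'-v^2/w\ge x^2\qquad(|x|\ne1),\tag{A8}$$
$$3(v/x-t)\ge\sqrt{1+6t^2}\qquad(x>0).\tag{A9}$$

*Proof of (A8).* For $|x|<1$, use $x\omega'=2\omega(1+\omega)$ and $x^4/w=24\omega^2/(7-10\omega+7\omega^2)$. These give
$$v'-\frac{v^2}{w}-x^2=\frac{x^2\omega^2}{\zeta^2}\left[\frac7{81}(63+36\omega-7\omega^2)-\frac{24}{7-10\omega+7\omega^2}\right].$$
The bracket is positive, because on $[0,1]$
$$\begin{aligned}(63+36\omega-7\omega^2)(7-10\omega+7\omega^2)&=441-378\omega+32\omega^2+322\omega^3-49\omega^4\\&\ge441-378\omega+305\omega^3\\&\ge441-252\sqrt{126/305}>279>\tfrac{24\cdot81}{7}.\end{aligned}$$

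For $|x|>1$ we have $t>0$ and $x^2(v'-x^2)=1.25+9.75t+6.8t^2$. Therefore
$$1200\,x^2w\left(v'-\frac{v^2}{w}-x^2\right)=7+t(492-2135t+3276t^2)+48t^4.$$
This is positive, since $2135^2<4\cdot492\cdot3276$.

*Proof of (A9).* For $x\le1$ we have $v/x\ge x^2/3$, so the left side is at least $1-2t$. Moreover $(1-2t)^2\ge1+6t^2$ on $[-1,0]$. For $x\ge1$,
$$3(1+t)(v/x-t)=1.35+1.05t+4.8t^2\ge\tfrac12\{(1+t)^2+1+6t^2\}\ge(1+t)\sqrt{1+6t^2}.$$

*Conclusion.* Put $\rho_0=2v/w$. Completing the square and using (A1) and (A8),
$$\mathbb E[w\rho^2]=4\,\mathbb E[v'-v^2/w]+\mathbb E[w(\rho-\rho_0)^2]\ge4\,\mathbb EX^2+\mathbb E[w(\rho-\rho_0)^2].\tag{A10}$$
Let $f_0(x)=\exp(-\int_0^x\rho_0)$, which is even. For $x>0$, (A9) gives
$$-(\sqrt w\,f_0)'=\frac{2x(v/x-t)}{\sqrt w}\,f_0\ge\sqrt{8/3}\;xf_0 .$$
Integrating shows that $g(x)=f_0(x)^{-1}\int_{|x|}^\infty sf_0(s)\,ds$ is finite, with $0\le g\le\sqrt{3w/8}$. Also $g\rho_0-g'=x$. By (A1), $\mathbb EX=\mathbb E[g(\rho_0-\rho)]$, and hence
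$$(\mathbb EX)^2\le\tfrac38\,\mathbb E[w(\rho-\rho_0)^2].$$
Substituting in (A10) completes the proof. ∎

### A.4 Proof of Proposition 2

Put $b=1+\gamma^2/4$. The variable $X=(z-\gamma/2)/\sqrt b$ has $\mathbb EX^2=1$, $\mathbb V[X^2]=P/b^2$ and Fisher information $bI$. Lemma A1(iii) gives $IP>3b/2\ge3/2$.

Suppose now, for a contradiction, that
$$J+2IP\le4.\tag{A11}$$

*Step 1: the range of $I$ and $P$.* We have $P\le IP\le2$. Lemma A1(ii) gives
$$P>\tfrac57b^2,\qquad\text{and so}\qquad b^2I<\tfrac75IP\le\tfrac{14}5(1-J/4).\tag{A12}$$
In particular $1\le I<2.8$. Lemma A1(i) with $\tau=1$ gives $bI+5P/b^2\ge6.4$. Also,
$$(I+5P)-(bI+5P/b^2)=(b-1)\{5P(b+1)/b^2-I\}\ge0$$
by (A12). Hence
$$I+5P\ge6.4.\tag{A13}$$

*Step 2: the optimal quadratic.* Let $Q=z^2+2mz-c$ attain $J$, and put $e=c-3$ and $\chi=z^2-\gamma z-1$. Optimality in $c$ gives $\mathrm{Cov}(\rho Q,\rho)=0$. By (A1),
$$\mathbb E[\rho Q]=2m,\qquad\mathbb E[\rho Qz]=-e,\qquad\delta:=\mathbb E[\rho Q\chi]=4m+(1+c)\gamma .$$
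Apply Bessel's inequality against $z$ and $\chi$. Separately, apply Cauchy–Schwarz against $z-\rho/I$, whose variance is $1-1/I$. These give
$$e^2+\delta^2/P\le J,\qquad e^2\le J(1-1/I).\tag{A14}$$

*Step 3: control of the asymmetry.* Since $|e|\le\sqrt J\le2$, we have $1\le c\le5$, and therefore $(1+c)^2\le8c$. Using $P\le2$ and (A14),
$$m^2\le\tfrac18\{\delta^2+(1+c)^2\gamma^2\}\le\tfrac14(J-e^2)+c\gamma^2 .$$
Now $1+\gamma^2/2\le b^2$ and $(J-e^2)/4\le\sqrt J-e$. Thus
$$2c+m^2\le b^2\{6+2e+\tfrac14(J-e^2)\}\le b^2(6+2\sqrt J).$$
Together with (A12), this yields
$$I(2c+m^2)\le\tfrac{14}5\left(6+2\sqrt J-\tfrac32J\right)\le\tfrac{14}5\cdot\tfrac{20}3=\tfrac{56}3.\tag{A15}$$

*Step 4: the Hardy inequality.* Put $d=c+m^2>0$ and $r^2=6d/7$, so that $(z+m)^2-r^2=Q+d/7$. Apply Lemma A2 to $(z+m)/r$ and multiply by $r^2$:
$$\mathbb E[\rho^2(Q+d/7)^2]+Ir^4/6\ge4(1+m^2)+\tfrac83m^2 .$$
By Step 2, the expectation equals $J+4m^2+Id^2/49$. Therefore
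$$J+\tfrac17I(c+m^2)^2\ge4+\tfrac83m^2 .$$
By (A15), $\frac17Im^2(2c+m^2)\le\frac83m^2$, so $J+Ic^2/7\ge4$. Comparison with (A11) gives
$$c^2\ge14P.\tag{A16}$$

*Step 5: the contradiction.* From (A11) and (A14),
$$e^2\le4+2P-2IP-4/I .$$
On the other hand,
$$e^2=\tfrac17c^2-\tfrac32+\tfrac67(c-\tfrac72)^2=\tfrac1{10}c^2-1+\tfrac9{10}(c-\tfrac{10}3)^2 .$$
By (A16), $e^2\ge2P-1.5$ and $e^2\ge1.4P-1$. Hence
$$2IP+4/I\le5.5,\qquad(2I-0.6)P+4/I\le5 .$$
Substituting $P\ge(6.4-I)/5$ from (A13) gives
$$L_1(I):=\frac{2I(6.4-I)}5+\frac4I\le5.5,\qquad L_2(I):=\frac{(2I-0.6)(6.4-I)}5+\frac4I\le5 .$$

By the arithmetic-geometric mean inequality,
$$L_1'=2.56-(0.4I+0.4I+4/I^2)\le2.56-3(0.64)^{1/3}<0.$$
Since $L_1(2.5)=5.5$, it follows that $I\in[2.5,2.8]$. On that interval $L_2''=-0.8+8/I^3<0$, while $L_2(2.5)=5.032$ and $L_2(2.8)=176/35$ both exceed $5$. So $L_2(I)>5$, a contradiction. ∎

### A.5 Proof of Proposition 3

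The ratios are unchanged by affine changes of the individual coordinates, so we may use unstandardized bases. For independent $x_l$ with a common density, a polynomial $Q$, and $h=(k-1)\mathbb EQ-\sum_lQ(x_l)$, we have
$$R_i=\frac{\mathbb V[\rho Q]+(k-1)\,\mathbb E[\rho^2]\,\mathbb V[Q]}{\mathbb V[Q']}.\tag{A17}$$

Let $f_n\propto e^{-|x|^n}$. Under $f_n$, the variable $T=|x|^n$ has the Gamma distribution with shape $1/n$. Hence
$$\mathbb E|x|^s=\frac{\Gamma((s+1)/n)}{\Gamma(1/n)},\qquad\rho^2=n^2T^{2-2/n}.$$
We also use the following estimate, which holds uniformly in $|a|\le1$ and $0<\epsilon\le1$:
$$\int_0^\infty t^{1+a}(t^\epsilon-1)^2e^{-t}\,dt=O(\epsilon^2).\tag{A18}$$
It follows from $|t^\epsilon-1|\le\epsilon(1+t)|\log t|$.

*Part (ii).* Take the density proportional to $e^{-\|x\|^n}$ on $\mathbb R^k$, and $h=1-\|x\|^2$. Now $\rho_i=-\partial_i\log f$, and $\|x\|^n$ is Gamma with shape $k/n$. As $n\to\infty$,
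$$\sum_i\mathbb E[\rho_i^2h^2]=\frac{n^2}{\Gamma(k/n)}\int_0^\infty t^{1+(k-2)/n}(t^{2/n}-1)^2e^{-t}\,dt=O(1/n).$$
Each RP variance $4\,\mathbb Ex_i^2$ tends to $4/(k+2)$. So all ratios tend to zero.

*Part (i).* For the standardized version of $f_n$, the moment formula gives the values of $I$ and $P$ in (4). It also gives $\mathbb E[\rho^2z^2]=n+1$ and $\mathbb E[\rho^2z^4]=3(n+3)$. By symmetry the optimal quadratic is even, so it is $z^2-(n+1)/I$. This gives $J$ in (4), and (A17) gives (3).

In dimension one, the computation in part (ii) shows that $R_1\to0$ along even $n$. In dimension two, take $n=6$. Then $P=1$ and $I=60\pi^{3/2}/\Gamma(1/6)^3<1.938$, so
$$R_1=R_2=\tfrac14(27-49/I+I)<0.92.$$
In dimension $j$, take $n=4$. Then $J<2.77$ and $IP<1.63$, so (3) is below $0.41j+0.29$. To embed these examples in dimension $k$, add independent standard normal coordinates to the posterior and let their variational scales tend to zero.

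*Part (iii), log-concave posterior.* Use $f_n$ and the convex polynomial $Q=x^d-1$, where $d=N^2$, $n=N^3$ and $N\to\infty$ through even integers. The moment formula and (A18) give
$$\mathbb V[Q']\sim d/2,\qquad\mathbb V[Q]=O(1/d),\qquad\mathbb E\rho^2\sim n,\qquad\mathbb E[\rho^2Q^2]=O(d^2/n).$$
By (A17), $R_i=O(d/n+kn/d^2)=O(k/N)$.

*Part (iii), degree six.* For $0<\delta<1$ and $D>0$, take
$$f(x)=(1-\delta^2)f_n(x+D)+\delta f_n(x/\delta),\qquad Q(x)=(1+x/D)^4(x^2/\delta^2-1).$$
By Cauchy–Schwarz, $f'^2/f$ is at most the sum of the same expression for the two summands. As $D\to\infty$, the polynomials $Q(u-D)$ and $Q(\delta u)$ converge coefficientwise to $0$ and $u^2-1$ respectively.

Write $\mathbb E_n$ for expectation under $u\sim f_n$, and $\rho_n=-f_n'/f_n$. Then $\mathbb E\rho^2\le2\,\mathbb E_n\rho_n^2$, and (A17) gives
$$\limsup_{D\to\infty}R_i\le\frac{\mathbb E_n[\rho_n^2(u^2-1)^2]+2k\delta^2\,\mathbb E_n[\rho_n^2]\,\mathbb E_n[(u^2-1)^2]}{4\,\mathbb E_nu^2}.$$
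The first term in the numerator is $O(1/n)$, and the denominator tends to $4/3$. Choose $n$ large, then $\delta$ small, then $D$ large. ∎

### A.6 Proof of Proposition 4

*Upper bound.* Use the expansion of Section A.1, now with $\gamma_l=0$. The scale score $s_i=z_i\rho_i-1$ is even. By (A1), $\mathbb Es_i=0$ and $\mathbb E[s_iz_i^2]=2$. Cauchy–Schwarz then gives $\mathbb Es_i^2\ge4/P_i$ and $\mathbb E[s_i^2z_i^2]\ge4$.

The same orthogonal decomposition, together with parity in $z_i$, yields
$$\mathbb V[\Delta^{\rm RP}_{\phi_i}]=4a_i^2P_i+g_i^2+B_i,\qquad\mathbb V[\Delta^{\rm score}_{\phi_i}]\ge4(g_i^2+B_i)+\frac4{P_i}\sum_{l\ne i}a_l^2P_l .$$
The second bound is trivial if that variance is infinite. Suppose there are $j\ge1$ exceptions, and let $i$ be the one with the smallest $a_i^2P_i$. Then
$$a_i^2P_i>\frac{j-1}{P_i}\,a_i^2P_i,$$
so $j<P_i+1\le\kappa$.

*Lower bound.* Take the base proportional to $|x|^{\alpha-1}e^{-|x|^n}$ with $0<\alpha<1$, and the additive $h$ of Section A.5 with $Q=x^2-1$. Then $T=|x|^n$ is Gamma with shape $\alpha/n$. The scale score is $s=nT-\alpha$, so $\mathbb Es^2=n\alpha$. Every scale coordinate has variance ratio
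$$\frac{\mathbb V[sQ]}{4\,\mathbb V[x^2]}+\frac{(k-1)n\alpha}4.\tag{A19}$$

Let $\alpha\to0$ with $n$ fixed. Then $\mathbb E|x|^r/\alpha\to\Gamma(1+r/n)/r$ for $r>0$. Hence $4\,\mathbb V[x^2]/\alpha\to\Gamma(1+4/n)$, and the kurtosis is asymptotic to $C_n/\alpha$ for some $C_n>0$. Since $s^2\le n^2T^2+\alpha^2$, (A18) gives
$$\limsup_{\alpha\to0}\frac{\mathbb V[sQ]}\alpha\le n\int_0^\infty t\,(t^{2/n}-1)^2e^{-t}\,dt=O(1/n).$$

Fix $n$ so that the first term of (A19) is below $1/2$ for all small $\alpha$, and set $\alpha=2C_n/\kappa$. For large $\kappa$ the kurtosis is below $\kappa$, and (A19) is below $1$ whenever $k\le\kappa/(nC_n)$.

Finally, replace $|x|^{\alpha-1}$ by $\max(|x|,\xi)^{\alpha-1}$ with $\xi>0$. This density is regular, and its scale score is bounded in absolute value by $n|x|^n+1$. By dominated convergence, all the moments above converge as $\xi\to0$. The strict inequalities therefore persist for small $\xi$. ∎
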